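# Sparse PCA: The Statistical Price of Small Cones in Integer Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study integer programming estimators for sparse principal component analysis under the spiked covariance model, with $n$ samples, $p$ features, sparsity $s$ and signal strength $\theta\le 1$. By dropping a rank constraint, Behdin and Mazumder obtained a mixed integer second-order cone program that estimates the nodewise regression coefficients with squared error $s^2\log(p/s)/n$. We ask how much can be regained by adding inequalities, penalties and auxiliary variables. We allow every conic program in which the data enter only through least squares and linear objective terms whose matrix variables vanish outside the selected support.

Suppose that $s^2\le p\le s^{O(1)}$ and that there are polynomially many semidefinite constraints of order at most $k$. Up to logarithmic factors, we prove two results.

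- For least squares programs with $n\theta^2\ge s^2$ and $2\le k=o(s/\log^2s)$, the best worst-case squared Frobenius error is $s^2/(kn)$, even with $s/2$ additional binary variables. A randomized formulation attains it.
- With second-order cones and no integer variables besides the support indicators, exact support recovery for a spike with entries of equal magnitude needs $n\theta^2$ of order $s^{3/2}$, and this order is attained. One semidefinite constraint of order $s$ lowers it to the information-theoretic order $s$.

The lower bounds use no complexity assumption and hold for exactly optimal solutions.

## 1 Introduction

Sparse principal component analysis (SPCA) looks for a direction of large variance that involves few features. We work in the spiked covariance model, where the rows of $X\in\mathbb R^{n\times p}$ are independent with law
$$\mathcal N(0,\Sigma),\qquad \Sigma=I+\theta uu^T,\qquad \|u\|_2=1,\quad \|u\|_0\le s,\quad 0<\theta\le1. \tag{1}$$
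Let $S^*$ be the support of $u$. We call $u$ *flat* if it has $s$ entries equal to $\pm s^{-1/2}$. Regressing each feature on the others gives the population coefficients
$$\beta^*_{ij}=\frac{\theta u_iu_j}{1+\theta-\theta u_j^2}\quad(i\ne j),\qquad \beta^*_{jj}=0. \tag{2}$$
They satisfy $\|\beta^*\|_F\le\theta$, and $\Sigma(I-\beta^*)$ is diagonal.

Behdin and Mazumder [2] estimate $S^*$ and $\beta^*$ by solving
$$\min_{|S|\le s,\;B}\ \|X-XB\|_F^2\quad\text{s.t.}\quad \operatorname{diag}B=0,\quad B=0\text{ outside }S\times S. \tag{3}$$
Exact formulations of the sparse eigenvalue problem use a large semidefinite constraint. Problem (3) needs only second-order cones, and its authors report results for much larger $p$. For $n\gtrsim s\log p$ and $s\le p/5$, their Theorem 1 gives $\|\hat B-\beta^*\|_F^2\lesssim s^2\log(p/s)/n$.

Once the support is known, $\beta^*$ has only about $s$ free parameters, so this bound loses a factor of $s$. Remark 1 of [2] attributes the loss to the omitted rank constraint. Section 4.1 of [2] strengthens (3), for computational purposes, with linear and conic inequalities implied by the model. One may hope that a better choice of such inequalities would also remove the statistical loss. We show that no polynomial number of them can, and we quantify what larger cones would buy.

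### 1.1 Background and Literature Review

**Integer programming formulations.** Mixed integer semidefinite formulations of SPCA appear in [4, 15]. The first of these papers also studies second-order cone relaxations. Problem (3) is instead derived from the statistical model.

**Statistical and computational limits.** Recovering the support of a flat spike requires $n\theta^2\gtrsim s\log(p/s)$; see [1]. Under planted clique hypotheses, polynomial-time methods need roughly $s^2$ samples in suitable regimes [3, 5]. Such results do not restrict an integer program, which may search all supports. Unconditional bounds are known for particular continuous relaxations and hierarchies [14, 16, 25]. Chandrasekaran and Jordan [9] compare the statistical performance of particular convex relaxations in denoising problems.

**Extended formulations.** Fawzi [10] and Song and Parrilo [22] prove that the semidefinite cone cannot be approximated well with few linear or small semidefinite constraints. There are also strong size lower bounds for relaxations of constraint satisfaction problems [7, 8, 13, 19]. These results concern optimal values. Ours concern the statistical accuracy of optimal solutions, and the formulation need not be a relaxation of anything.

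### 1.2 Outline of Approach and Contributions

A convex set described by few small cones contains certain *signed* averages of its points. We apply this to solutions that are good for different sign patterns of the spike. The result is a feasible solution that fits noise, and it competes successfully with the solutions that fit the signal.

In the following summary, $s^2\le p\le s^{O(1)}$, the number of constraints is polynomial, and logarithmic factors are omitted. The class of formulations is defined in Section 2.

1. Every least squares formulation with blocks of order $k=o(s/\log^2s)$ and at most $s/2$ extra binary variables has worst-case squared coefficient error at least $\min\{s^2/n,\theta^2\}/k$ (Theorem 1). For $k\ge2$ and $n\theta^2\ge s^2$, a randomized formulation matches this bound (Theorem 3). In that range the rate of [2] is optimal for second-order cones.
2. Without extra binary variables, exact support recovery for flat spikes needs $n\theta^2\gtrsim s^{3/2}/k$ (Theorem 2 and Remark 2).
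3. The exponent $3/2$ is attained at $k=2$. The exponent $1$ is attained with one block of order $s$, or with $s$ extra binary variables (Theorem 4).

We do not determine the exact dependence on $k$ in the support recovery problem.

**Notation.** Throughout, $p\ge s\ge3$. We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\hat\Sigma=X^TX/n$. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive universal constants, and unnumbered constants may change between lines. All proofs are in the appendix.

## 2 A Class of Estimators

Let $N,k\ge1$. A set has an *$(N,k)$-lift* if it is an affine image of
$$\{w:\ L_1(w)\succeq0,\ \dots,\ L_N(w)\succeq0\},$$
where each $L_j$ is an affine map into symmetric matrices of order at most $k$. The dimension of $w$ and the size of the coefficients are unrestricted. Linear equations cost nothing, since they can be eliminated. Linear inequalities have $k=1$, and a second-order cone in $\mathbb R^m$ has an $(O(m),2)$-lift.

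**Definition.** An *$(N,k,b)$-formulation* assigns to each $S\subseteq[p]$ with $|S|\le s$ a possibly empty set $K_S$ of triples $(B,H,\tau)$, such that:

- $B,H\in\mathbb R^{p\times p}$ vanish outside $S\times S$, and $\tau\in\mathbb R$;
- $K_S$ is a union of at most $2^b$ sets with $(N,k)$-lifts, called its *pieces*;
- $K_S$ may depend on $n,p,s,\theta$, but not on $X$.

Its estimator solves
$$\min_{|S|\le s}\ \ \inf_{(B,H,\tau)\in K_S}\ \|X-XB\|_F^2-\langle X^TX,H\rangle+\tau. \tag{4}$$
The formulation is of *least squares type* if $H=0$ and $\operatorname{diag}B=0$ throughout. The inner infimum is the *value* of $S$. The formulation *recovers the support* if $S^*$ has a strictly smaller value than every other set.

The pieces arise by fixing the $p$ support indicators and $b$ further binary variables. The variable $\tau$ represents a penalty. Ties count as failures, since otherwise a constant objective would succeed. We assume no symmetry, and no relation between the sets $K_S$ for different $S$.

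**Example 1.** Problem (3) is an $(O(p^2),2,0)$-formulation of least squares type. So are its big-$M$, ridge and perspective versions in [2, Section 4.1], for any fixed tuning parameters. Further linear or second-order cone constraints, with any auxiliary continuous variables, change only $N$.

**Example 2.** Taking $B=0$, $\tau=0$, $H\succeq0$ and $\operatorname{tr}H=1$ gives the sparse eigenvalue problem, with $k=s$. Replacing $H\succeq0$ by constraints on $2\times2$ minors, as in [4], gives $k=2$.

**Remark 1.** The class excludes programs that put the data in the constraints. Our bounds concern the solution of (4) itself. They do not cover later processing, such as extracting a singular vector of $\hat B$. Some restriction of this kind is unavoidable, because unrestricted processing could solve SPCA on its own.

## 3 Statistical Lower Bounds

Our first result limits any improvement of [2, Theorem 1].

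**Theorem 1.** *There is a universal $c>0$ with the following property. Consider an $(N,k,b)$-formulation of least squares type with $b\le s/2$. Put $R=\log(Nkp)$ and $\Lambda=R^2(k+R)$. Suppose that $\Lambda\le cs$ and $n\ge s$. Let $u$ be flat, with a fixed support and uniformly random signs. With probability at least $1-e^{-cs}$, every optimal solution satisfies*
$$\|\hat B-\beta^*\|_F^2\ \ge\ \frac c\Lambda\,\min\Big\{\frac{s^2}n,\ \theta^2\Big\}.$$

The bound persists as $n\to\infty$, and it holds for formulations that are told the support. By a union bound it holds simultaneously for $e^{cs/2}$ formulations, with probability at least $1-e^{-cs/2}$. It therefore covers tuning parameters selected from a grid using the data. Because the spike is random, the theorem also covers formulations drawn at random independently of $X$. The same is true of Theorem 2 below.

The restriction on $b$ is sharp within a factor of two. With $b=s$, the pieces can be the individual matrices (2) of the flat spikes. The error is then zero with probability tending to one as $n\to\infty$.

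### 3.1 Support recovery

The next result allows the linear term in (4) as well.

**Theorem 2.** *There are universal $c,C>0$ with the following property. Consider any $(N,k,b)$-formulation. Put $R=b+\log(Nks)$ and $\Lambda=R^2(k+R)$. Suppose that $p\ge s^2$ and*
$$s\log s\ \le\ n\theta^2\ \le\ \frac{c\,s^{3/2}}{\Lambda}. \tag{5}$$
*Let $u$ be a uniformly random flat spike. With probability at least $1-C/\sqrt s$, some set disjoint from $S^*$ has a value no larger than that of $S^*$. In particular, the support is recovered with probability at most $C/\sqrt s$.*

For $k=2$, $b=0$ and $N\le s^{O(1)}$, recovery thus fails up to $n\theta^2$ of order $s^{3/2}/\log^3s$.

The proof, in Appendix C, has three steps. Write $\mu=\theta\sqrt n/s$ for the size of a signal entry of $X^TX$ relative to its noise.

1. We show that the spike improves the value of a support no more, in a probabilistic sense, than additional *unstructured* noise of relative size $C\mu\sqrt\Lambda$.
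2. Among the pure noise columns, we find supports whose Gram matrices carry additional noise of relative size $s^{-1/4}$.
3. When $\mu\sqrt\Lambda\ll s^{-1/4}$, one of these supports is likely to do as well as $S^*$. This condition is the upper bound in (5).

**Remark 2.** Below the range (5), no method succeeds. The Kullback–Leibler divergence of (1) from pure noise is at most $n\theta^2/4$, and there are at least $s^s$ supports. If $n\theta^2<s\log s$, Fano's inequality bounds the probability of recovery by $1/4+\log2/(s\log s)<1/2$.

**Remark 3.** Theorem 3 of [2] gives recovery for $n\gtrsim s\log p$ under a minimum signal condition. For flat spikes, that condition requires $n\theta^2\gtrsim s^2\log p$, so there is no conflict. When $s^2\le p\le s^{O(1)}$, Theorem 2 shows that $n\theta^2\asymp s\log p$ does not suffice for (3), or for any polynomial-size second-order cone strengthening of it.

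### 3.2 Discussion of related prior work

The closest results are those of Fawzi [10] and Song and Parrilo [22]. They bound from below the Gaussian width of a set that has an $(N,k)$-lift and contains all $s\times s$ positive semidefinite matrices of trace one. Theorem 3 of [22] gives a width of order at least $s/\sqrt\Lambda$, so the form of $\Lambda$ is theirs. The use of hypercontractivity on the slacks of a lift is also theirs, following Klartag and Regev [12]. Lemma B.1 is a variant of their bound. Theorem 1 additionally has to handle penalties, exponentially many pieces, and sets that need not contain the true parameter.

Width alone does not determine support recovery, because the overfitting that it measures is shared by all supports and largely cancels. For example, the Frobenius ball has width of order $s$, which suggests a need for $s^2$ samples. Yet Theorem 4 shows that the Frobenius norm recovers the support from about $s^{3/2}$ samples. The main new step is Lemma C.1, which compares the distribution of the value under a spike with its distribution under slightly inflated noise.

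Signed averages play the role of the pseudo-densities in [8]. The reweighting in Lemma A.1 adapts the scalings of Tyler [23] and Forster [11]. Rejection sampling is also used in average-case reductions [6].

## 4 Formulations That Attain the Bounds

### 4.1 Estimation

Every submatrix of $\beta^*$ that avoids the diagonal has rank at most one. This suggests cutting $B$ into rectangles with sides at most $k/2$ and penalizing their nuclear norms. We choose the rectangles at random and use the same ones for all supports.

**Theorem 3.** *For each $2\le k\le s$ there is a random $(O(s^2),k,0)$-formulation of least squares type, drawn independently of the data, with the following property. If $n\ge Cs\log p$, then for every $u$ in (1), with probability at least $1-C/s$, every optimal solution satisfies*
$$\|\hat B-\beta^*\|_F^2\ \lesssim\ \frac{s^2}{kn}\,\log p\,\log^2s .$$

### 4.2 Support recovery

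In the following formulations $B=0$, and $K_S$ is empty unless $|S|=s$.

- **(a)** Require $\operatorname{diag}H=0$ and $\tau\ge\|H\|_F^2/4$. Here $N=O(s^2)$, $k=2$ and $b=0$.
- **(b)** Require $\tau=0$, $H\succeq0$, and $H_{jj}=1/s$ for $j\in S$. Here $N=1$, $k=s$ and $b=0$.
- **(c)** Keep only the rank-one matrices in (b). The pieces are points, so $N=k=1$ and $b=s$ suffice.

**Theorem 4.** *Let $u$ be flat. With probability at least $1-1/p$, formulation (a) recovers the support if*
$$n\theta^2\ge C\big(s^{3/2}\sqrt{\log p}+s\log p\big).$$
*With the same probability, (b) and (c) recover it if $n\theta^2\ge Cs\log p$.*

These upper bounds use standard methods, including the nuclear norm analysis of [17]. Their role is to show that the lower bounds have the right exponents.

## 5 Conclusion

Within the class (4), at polynomial size and in the regimes stated above, the loss from dropping the rank constraint cannot be repaired with second-order cones. Up to logarithms, it is a factor of $s$ in squared coefficient error and a factor of $\sqrt s$ in the sample size for exact recovery. Two questions remain open: the optimal recovery threshold for intermediate $k$, and the analogue of Theorem 2 for partial recovery.

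# Proofs and Technical Details

## A Preliminaries

### A.1 Standard results

Let $Z$ be an $n\times d$ standard Gaussian matrix and $\Xi=(Z^TZ-nI)/\sqrt n$.

**(F1)** A polynomial of degree at most $r$ in independent uniform signs, or in independent standard normals, satisfies $\|f\|_q\le(q-1)^{r/2}\|f\|_2$ for $q\ge2$ [18, Chapters 9 and 11]. If $r=4$ and $f$ is centered, Hölder's inequality then gives $\|f\|_1\ge\|f\|_2/81$. By Cauchy–Schwarz, every such polynomial of degree at most four satisfies
$$\mathbb P(f\ge\mathbb Ef)\ge c_0,\qquad \mathbb P(f\le\mathbb Ef)\ge c_0,\qquad c_0=162^{-2}.$$

**(F2)** With probability at least $1-2e^{-t}$, $\|\Xi\|_{\rm op}\lesssim\sqrt{d+t}+(d+t)/\sqrt n$ [24, Theorem 4.6.1].

**(F3)** Let $d\le2n$ and let $\varphi$ be 1-Lipschitz in Frobenius norm. Then $\operatorname{Var}\varphi(\Xi)\le C$ and
$$\mathbb P\big(|\varphi(\Xi)-\mathbb E\varphi(\Xi)|>C\sqrt t\big)\le e^{-t}\qquad(1\le t\le n).$$
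This follows from the Maurey–Pisier inequality $\|f-\mathbb Ef\|_q\le C\sqrt q\,\big\||\nabla f|\big\|_q$ for locally Lipschitz functions of standard normals [20]. Here the gradient in $Z$ has norm at most $2\|Z\|_{\rm op}/\sqrt n$, whose $L^q$ norm is bounded for $2\le q\le2n$.

**(F4)** For a standard Gaussian vector $g$ and symmetric $A$, with probability at least $1-2e^{-t}$ we have $|g^TAg-\operatorname{tr}A|\lesssim\|A\|_F\sqrt t+\|A\|_{\rm op}t$ [24, Theorem 6.2.1].

**(F5)** If $\mathcal A\subseteq\{\pm1\}^s$ has more than $\sum_{i\le r}\binom si$ elements, then its projection onto some set of more than $r$ coordinates is the full cube [21]. The binary entropy of $1/25$ is below $1/4$, so $|\mathcal A|\ge2^{s/4}$ suffices for $r=s/25$.

### A.2 Signed averages

**Lemma A.1.** *Let $K$ have an $(N,k)$-lift. Let $\mathcal A\subseteq\{\pm1\}^m$ be nonempty, and let $y:\mathcal A\to K$ be any map. Suppose that $R\ge1$ and $e^R\ge(Nk+1)2^m/|\mathcal A|$. Then there are a probability measure $\nu$ on $\mathcal A$ and a set $\mathcal M$ of at most $N9^k$ symmetric matrices, each of Frobenius norm at most $20R$, with the following properties. Write $Q(x)=xx^T-\mathbb E_\nu xx^T$.*

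*(a) $\|\mathbb E_\nu xx^T-I\|_F\le5R$, and $\mathbb E_\nu\langle\Gamma,Q(x)\rangle^2\le25R^2\|\Gamma\|_F^2$ for every $\Gamma$.*

*(b) If $|\langle\Gamma,M\rangle|\le1$ for all $M\in\mathcal M$, then*
$$\mathbb E_\nu\big[(1+\langle\Gamma,Q(x)\rangle)\,y(x)\big]\in K.$$

**Proof.** *Step 1: measures of bounded density.* Let $\mu$ be a probability measure with $\mu(x)\le e^R2^{-m}$, and put $f(x)=\langle\Gamma,xx^T-I\rangle$. Under the uniform measure, $\|f\|_2^2\le2\|\Gamma\|_F^2$. By (F1),
$$\mathbb E_\mu f^2\le(\mathbb E_\mu|f|^{2R})^{1/R}\le e\|f\|_{2R}^2\le25R^2\|\Gamma\|_F^2.$$
Hence both conclusions of (a) hold for every such $\mu$.

*Step 2: choice of $\nu$.* Lift each $y(x)$ to a feasible point $w(x)$. Let $L(x)$ be block diagonal with blocks $1,L_1(w(x)),\dots,L_N(w(x))$. Its order is $D\le Nk+1$. For $\eta>0$ and $P\succeq0$ of trace one, define
$$\omega(x)=1/\operatorname{tr}\big((P+\eta I)^{-1}L(x)\big).$$
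Then $\omega(x)L(x)\preceq P+\eta I$, and in particular $\omega(x)\le1+\eta$.

Let $\mathbb E_{\mathcal A}$ denote the uniform average on $\mathcal A$. The map $P\mapsto\mathbb E_{\mathcal A}[\omega L]/\operatorname{tr}\mathbb E_{\mathcal A}[\omega L]$ is continuous, so Brouwer's theorem gives $P$ with $\mathbb E_{\mathcal A}[\omega L]=\lambda P$. Taking the inner product with $(P+\eta I)^{-1}$ shows that $\lambda\ge1/D$.

Let $\eta\to0$ along a subsequence on which $P$, $\omega$ and $\lambda$ converge. In the limit,
$$\omega(x)L(x)\preceq P\preceq D\,\mathbb E_{\mathcal A}[\omega L].$$
Since $P\ne0$, the weights are not all zero. Normalizing them gives a probability measure $\nu$ with
$$\nu(x)L(x)\preceq\frac D{|\mathcal A|}\,\mathbb E_\nu L\preceq e^R2^{-m}\,\mathbb E_\nu L. \tag{6}$$
The first diagonal entry of (6) and Step 1 prove (a).

*Step 3: feasibility.* Fix $j$ and put $\bar L=\mathbb E_\nu L_j(w(x))$. If $z^T\bar Lz=1$, then
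$$\mu_z(x)=\nu(x)\,z^TL_j(w(x))z$$
is a probability measure. By (6), Step 1 applies to it. Hence $M_z=2\,\mathbb E_{\mu_z}Q$ has Frobenius norm at most $20R$.

Give the range of $\bar L$ the norm $(z^T\bar Lz)^{1/2}$, and take a $1/4$-net of its unit sphere with at most $9^k$ points. Let $\mathcal M$ consist of the matrices $M_z$ for these points and all $j$.

Put $w_\Gamma=\mathbb E_\nu[(1+\langle\Gamma,Q\rangle)w]$. The signed weights sum to one, so $L_j(w_\Gamma)=\bar L+\Delta$ with $z^T\Delta z=\langle\Gamma,M_z\rangle/2$. The matrix $\Delta$ vanishes on $\ker\bar L$, because every $L_j(w(x))$ with $\nu(x)>0$ does. Under the hypothesis of (b), $|z^T\Delta z|$ is at most $1/2$ on the net, and hence at most $1$ on the sphere. Therefore $L_j(w_\Gamma)\succeq0$ for all $j$. ∎

## B Proof of Theorem 1

Index the flat spikes on $S^*$ by $x\in\{\pm1\}^s$. On $S^*\times S^*$,
$$\beta^*(x)=\frac\rho s(xx^T-I),\qquad \rho=\frac{\theta}{1+\theta-\theta/s}\in[\theta/2,\theta].$$
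In particular $\|\beta^*(x)\|_*\le2\theta$. Write $X=Z\Sigma^{1/2}$, with $Z$ standard Gaussian and independent of $x$. We take the constant in $\Lambda\le cs$ sufficiently small, which also forces $s$ to be large.

### B.1 A width bound

**Lemma B.1.** *Let $J\supseteq S^*$ with $|J|\le2s$, and put $\Xi=(Z_J^TZ_J-nI)/\sqrt n$. Let $\mathcal K$ be a set of $J\times J$ matrices of Frobenius norm at most $2\theta$, with an $(N+O(s^2),\max\{k,2\})$-lift. Suppose that $\mathcal K$ has a point within Frobenius distance $\theta/200$ of $\beta^*(x)$ for at least $2^{s/4}$ vectors $x$. Then, with probability at least $1-e^{-s}$, some $B\in\mathcal K$ satisfies*
$$\langle\Xi,B\rangle\ge c_1\theta s/\sqrt\Lambda.$$

**Proof.** By (F5), these vectors realize all sign patterns on a set $J_0\subseteq S^*$ of size $m>s/25$. For each pattern $x\in\{\pm1\}^{J_0}$, choose $B(x)\in\mathcal K$ whose $J_0\times J_0$ block is within $\theta/200$ of $(\rho/s)(xx^T-I)$.

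Apply Lemma A.1 to this map, with $CR$ in place of $R$, and extend $Q(x)$ by zeros. By part (a),
$$q^2:=\mathbb E_\nu\|Q\|_F^2\ge m(m-1)-CR^2\ge(s/30)^2.$$
Consequently,
$$\mathbb E_\nu\langle Q(x),B(x)\rangle\ge\frac{\theta q^2}{2s}-\frac{\theta q}{200}\gtrsim\theta s.$$

Let $\varepsilon$ be a small constant multiple of $\Lambda^{-1/2}$, and set
$$B_\Xi=\mathbb E_\nu\big[(1+\varepsilon\langle\Xi,Q(x)\rangle)B(x)\big].$$
Apply (F3) to the linear forms $\langle\Xi,M\rangle$, $M\in\mathcal M$, with $t=C(k+R)\le n$. A union bound and part (b) give $B_\Xi\in\mathcal K$ with probability at least $1-c_0/2$.

The quantity $\langle\Xi,B_\Xi\rangle$ is a polynomial of degree at most four in $Z$. Its mean is $2\varepsilon\,\mathbb E_\nu\langle Q,B\rangle$. By (F1), the function $\varphi(\Xi)=\sup_{B\in\mathcal K}\langle\Xi,B\rangle$ is therefore at least $c\varepsilon\theta s$ with probability at least $c_0/2$.

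This function is $2\theta$-Lipschitz. By (F3), it is at least $c\varepsilon\theta s-C\theta\sqrt s$ with probability at least $1-e^{-s}$. The second term is absorbed because $\Lambda/s$ is small. ∎

### B.2 Proof of the theorem

Put $\delta^2=(c_2/\Lambda)\min\{s^2/n,\theta^2\}$, with $c_2$ small. Call a piece *relevant* if it contains a triple whose matrix $B$ is within $\delta$ of some $\beta^*(x)$.

*Counting the pieces.* If a piece of $K_S$ is relevant, the rows in $S^*\setminus S$ give $|S^*\setminus S|\,\theta^2/(8s)\le\delta^2$. Since $\Lambda\ge\log p$,
$$|S\setminus S^*|\le|S^*\setminus S|\le m_0:=8c_2s/\log p.$$
There are at most $(p+1)^{2m_0}\le2^{s/8}$ such sets $S$. Hence there are at most $2^{5s/8}$ relevant pieces.

*Controlling the penalty.* Fix a relevant piece $K$ of $K_S$, and let $J=S\cup S^*$. Define
$$\pi(x)=\inf\{\tau:\ (B,0,\tau)\in K,\ \|B-\beta^*(x)\|_F\le\delta\}.$$
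If some $\pi(x)=-\infty$, then (4) has no optimal solution and there is nothing to prove. Let $\mathcal A$ consist of the $\lceil2^{s/4}\rceil$ vectors with the smallest $\pi(x)$, and put $t=\max_{\mathcal A}\pi$. If $t=+\infty$, the piece has no point within $\delta$ of $\beta^*(x)$ for $x\notin\mathcal A$.

Suppose that $t$ is finite. Fix $0<\eta<c_1\theta s\sqrt{n/\Lambda}$ and define the deterministic set
$$\mathcal K=\{B:\ \|B\|_F\le2\theta,\ (B,0,\tau)\in K\text{ for some }\tau\le t+\eta\}.$$
It satisfies the hypotheses of Lemma B.1. By that lemma and (F2), the following hold except with probability $2^{1-3s/4}+3e^{-s}$:

- the true sign vector $x$ lies outside $\mathcal A$;
- $\|\Xi\|_{\rm op}\le C\sqrt s$;
- some $(B',0,\tau')\in K$ has $\|B'\|_F\le2\theta$, $\tau'\le t+\eta$ and $\langle\Xi,B'\rangle\ge c_1\theta s/\sqrt\Lambda$.

*Finding a descent direction.* On this event, let $(\hat B,0,\hat\tau)\in K$ satisfy $\|\hat B-\beta^*\|_F\le\delta$. We show that it is not optimal. Since $x\notin\mathcal A$, we have $\hat\tau\ge\pi(x)\ge t$.

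Restrict all matrices to $J\times J$. Then
$$\hat\Sigma(I-\hat B)=\Sigma(I-\beta^*)+n^{-1/2}\,\Sigma^{1/2}\Xi\,\Sigma^{1/2}(I-\beta^*)+\hat\Sigma(\beta^*-\hat B).$$
The first term is diagonal. Since $\|\Sigma^{1/2}-I\|_F\le1$ and $\|\beta^*\|_F\le1$, the second term is within $C\sqrt{s/n}$ of $\Xi/\sqrt n$ in Frobenius norm. The third has Frobenius norm at most $C\delta$.

The matrix $B'-\hat B$ has zero diagonal and norm at most $4\theta$. Also,
$$\langle\Xi,\hat B\rangle\le\|\Xi\|_{\rm op}\|\beta^*\|_*+\|\Xi\|_F\,\delta\le C\theta\sqrt s+Cs\delta.$$
For small $c_2$ and small $\Lambda/s$, it follows that
$$\langle\hat\Sigma(I-\hat B),B'-\hat B\rangle\ge\frac1{\sqrt n}\Big(\frac{c_1\theta s}{\sqrt\Lambda}-C\theta\sqrt s-Cs\delta\Big)-C\theta\delta\ge\frac{c_1\theta s}{2\sqrt{n\Lambda}}.$$
The segment from $(\hat B,0,\hat\tau)$ to $(B',0,\tau')$ lies in $K$. Along it, the objective has initial derivative
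$$-2n\langle\hat\Sigma(I-\hat B),B'-\hat B\rangle+\tau'-\hat\tau\le-c_1\theta s\sqrt{n/\Lambda}+\eta<0.$$
So the point is not optimal. A union bound over the relevant pieces gives failure probability at most $5\cdot2^{-s/8}\le e^{-cs}$. ∎

## C Proof of Theorem 2

For an $s\times s$ symmetric matrix $W$ and a triple $y=(B,H,\tau)$ restricted to $S\times S$, define
$$\ell(W;y)=\langle W,BB^T-2B-H\rangle+\tau,\qquad f_S(W)=\inf_{y\in K_S}\ell(W;y).$$
The value of a set $S$ of size $s$ is $\|X\|_F^2+f_S(X_S^TX_S)$. The function $f_S$ is upper semicontinuous and hence measurable. We take $c$ in (5) sufficiently small, which forces $s$ to be large.

**The spiked Gram matrix.** We can write $X_{S^*}=Z+\sqrt\theta\,g\,u_{S^*}^T$, with $Z$ and $g\in\mathbb R^n$ independent and standard Gaussian. Rotate the rows so that $g$ lies along the first axis. This gives
$$X_{S^*}^TX_{S^*}=Y+vv^T,\qquad v=z+\sqrt\theta\,\|g\|_2\,u_{S^*}.$$
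Here $z\sim\mathcal N(0,I_s)$, and $Y$ is a standard Wishart matrix with $n-1$ degrees of freedom, independent of $v$.

Given $\|g\|_2$, the coordinates of $v$ are independent and symmetric. Thus $v=Vx$, where $V=\operatorname{diag}(|v_j|)$ and $x$ is uniform on $\{\pm1\}^s$ and independent of $(Y,V)$.

Set
$$a=C_1\theta n/s,\qquad\sigma=s^{-1/4},\qquad\varepsilon=\frac a{\sigma\sqrt n}.$$
By (5), $\varepsilon\le C_1\sqrt{c/\Lambda}$. We may therefore assume that $\varepsilon\sqrt\Lambda$ is as small as needed, and in particular that $a\le\sqrt n$. Let $\mathcal G$ be the event
$$\tfrac34nI\preceq Y\preceq\tfrac54nI,\qquad V^2\preceq aI.$$
Since $\theta n\ge s\log s$, (F2) and Gaussian tail bounds give $\mathbb P(\mathcal G)\ge1-1/s$ for a suitable universal $C_1$.

**The comparison matrix.** Let $\operatorname{chol}(W)$ be the upper triangular $T$ with positive diagonal and $T^TT=W$. Let $G$ be upper triangular, with independent standard normal entries on and above the diagonal, and independent of $(Y,V)$. Then $\mathbb E\,G^TG=D_0:=\operatorname{diag}(1,\dots,s)$. On $\mathcal G$, define
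$$T=\operatorname{chol}(Y+V^2-\sigma^2D_0),\qquad W^\circ=(T+\sigma G)^T(T+\sigma G).$$
Off $\mathcal G$, put $W^\circ=I$. The matrix $W^\circ$ does not involve the signs $x$.

### C.1 Some technical lemmas

**Lemma C.1.** *Fix $S$, a real number $t$, and $(Y,V)$ satisfying $\mathcal G$. Suppose that $f_S(Y+Vxx^TV)<t$ for at least a $1/s$ fraction of the sign vectors. Then $\mathbb P_G(f_S(W^\circ)<t)\ge c_3$, where $c_3=c_0^2/(4e)$.*

**Proof.** Write $W(x)=Y+Vxx^TV$. By the pigeonhole principle there are one piece $K$, a set $\mathcal A$ of density at least $2^{-b}/s$, and points $y(x)\in K$ such that
$$\ell(W(x);y(x))<t\qquad(x\in\mathcal A).$$
Apply Lemma A.1, with $2R$ in place of $R$. Put $\bar W=\mathbb E_\nu W(x)$, so that $W(x)=\bar W+VQ(x)V$. Let $\bar T=\operatorname{chol}(\bar W-\sigma^2D_0)$. By part (a),
$$\|\bar W-Y-V^2\|_F\le10aR=10\varepsilon R\sigma\sqrt n. \tag{7}$$
Hence $\bar T$ is well defined, and both $T^TT$ and $\bar T^T\bar T$ have spectrum in $[n/2,2n]$.

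*Step 1: triangular coordinates.* Let $A$ be upper triangular with the spectrum of $A^TA$ in $[n/2,2n]$. For upper triangular $U$,
$$A^TU+U^TA=A^T\big(UA^{-1}+(UA^{-1})^T\big)A.$$
The matrix $UA^{-1}$ is upper triangular, so adding its transpose does not decrease its Frobenius norm. Therefore
$$\|U\|_F\le Cn^{-1/2}\|A^TU+U^TA\|_F. \tag{8}$$
Thus $U\mapsto A^TU+U^TA$ is a bijection onto the symmetric matrices. It is also the derivative of $A\mapsto A^TA$. So $\operatorname{chol}$ is $Cn^{-1/2}$-Lipschitz on the convex set of symmetric matrices with spectrum in $[n/2,2n]$. By (7),
$$\|T-\bar T\|_F\le C\varepsilon R\sigma\le\sigma. \tag{9}$$

*Step 2: a feasible point that depends on $G$.* Let $U(x)$ be the upper triangular solution of
$$\bar T^TU(x)+U(x)^T\bar T=VQ(x)V.$$
By (8), the linear map $Q\mapsto U/\sigma$ has norm at most $C\varepsilon$. Let $\Gamma$ be the image of $G$ under its adjoint, so that $\langle\Gamma,Q(x)\rangle=\langle G,U(x)\rangle/\sigma$. For symmetric $M$, the variable $\langle\Gamma,M\rangle$ is centered normal with standard deviation at most $C\varepsilon\|M\|_F$.

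Define
$$y_G=\mathbb E_\nu\big[(1+\langle\Gamma,Q(x)\rangle)\,y(x)\big].$$
By Lemma A.1(b),
$$\mathbb P(y_G\notin K)\le2N9^k\exp\big(-1/(C\varepsilon^2R^2)\big)\le c_0/2. \tag{10}$$

*Step 3: comparison of objectives.* Put $\bar y=\mathbb E_\nu y$ and $\tilde y(x)=y(x)-\bar y$, with the same convention for the components. Then
$$y_G=\bar y+y',\qquad y'=\mathbb E_\nu[\langle\Gamma,Q(x)\rangle\tilde y(x)].$$
For any increment $\tilde y$,
$$\ell(W;\bar y+\tilde y)=\ell(W;\bar y)+\langle W,\Phi\tilde y\rangle+\tilde\tau+\langle W,\tilde B\tilde B^T\rangle,$$
where $\Phi\tilde y=\tilde B\bar B^T+\bar B\tilde B^T-2\tilde B-\tilde H$ is linear in $\tilde y$. Since $W(x)\succeq\frac34nI$, averaging over $\nu$ gives
$$t>\ell(\bar W;\bar y)+\mathbb E_\nu\langle VQV,\Phi\tilde y\rangle+\tfrac34n\,\mathbb E_\nu\|\tilde B\|_F^2. \tag{11}$$

Now let $W_G=(\bar T+\sigma G)^T(\bar T+\sigma G)$. Odd Gaussian moments vanish, so
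$$\mathbb E_GW_G=\bar W,\qquad \mathbb E_G\big[\langle\Gamma,Q(x)\rangle W_G\big]=\bar T^TU(x)+U(x)^T\bar T=VQ(x)V.$$
It follows that
$$\mathbb E_G\,\ell(W_G;y_G)=\ell(\bar W;\bar y)+\mathbb E_\nu\langle VQV,\Phi\tilde y\rangle+\mathbb E_G\|(\bar T+\sigma G)B'\|_F^2. \tag{12}$$

It remains to compare the last terms of (11) and (12). The matrix $B'$ is centered Gaussian, so $\mathbb E\|B'\|_F^4\le3(\mathbb E\|B'\|_F^2)^2$. Also $\mathbb E\|\bar T+\sigma G\|_{\rm op}^4\le Cn^2$. By Cauchy–Schwarz, the last term of (12) is at most $Cn\,\mathbb E_G\|B'\|_F^2$.

Each entry of $B'$ has the form $B'_{ij}=\langle\Gamma,\mathbb E_\nu[\tilde B_{ij}Q]\rangle$. Cauchy–Schwarz and Lemma A.1(a) give
$$\|\mathbb E_\nu[\tilde B_{ij}Q]\|_F^2\le100R^2\,\mathbb E_\nu\tilde B_{ij}^2.$$
The last term of (12) is therefore at most $C\varepsilon^2R^2n\,\mathbb E_\nu\|\tilde B\|_F^2$. Since $\varepsilon R$ is small, (11) yields $\mathbb E_G\,\ell(W_G;y_G)<t$.

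*Step 4: from the mean to a probability.* The quantity $\ell(W_G;y_G)$ is a polynomial of degree at most four in $G$. By (F1) and (10), the set $\mathcal E=\{G:f_S(W_G)<t\}$ has Gaussian measure at least $c_0/2$.

We have $W^\circ=W_{G+G_0}$, where $G_0=(T-\bar T)/\sigma$ has norm at most one by (9). Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb P(G+G_0\in\mathcal E)\ge e^{-\|G_0\|_F^2}\,\mathbb P(G\in\mathcal E)^2\ge c_3. \qquad ∎$$

A *group* consists of $s$ disjoint, ordered buckets of $q=\lceil\sqrt s\rceil$ columns each. A *transversal* takes one column from each bucket.

**Lemma C.2.** *Suppose that the columns of a group are independent $\mathcal N(0,I_n)$ vectors. There is a randomized rule that selects a transversal $S$ such that the law of $(S,X_S^TX_S)$ is within total variation distance $C/s$ of the law of $(S^\circ,W^\circ)$. Here $S^\circ$ is a uniform transversal independent of $W^\circ$.*

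**Proof.** We reproduce $T+\sigma G$ one column at a time. Fix $j$ and put $m=n-j+1$. Given $j-1$ selected columns, describe a fresh column by its coordinates in their Gram–Schmidt basis and the length of its residual. This vector has law
$$P_j=\mathcal N(0,I_{j-1})\otimes\chi_m.$$
For the same reason, the columns of $T_0=\operatorname{chol}(Y)$ are independent. Column $j$ is $(\xi,r)$, with $\xi\sim\mathcal N(0,I_{j-1})$ and $r\sim\chi_{m-1}$ independent.

Condition on $V$ with $V^2\preceq aI$. Put $D=V^2-\sigma^2D_0$, so that $\|D\|_{\rm op}\le\sqrt n$. Condition also on the *history*, meaning the first $j-1$ columns of $T_0$ and $G$. Primes will denote leading blocks of order $j-1$. Assume that $Y'\succeq\frac34nI$, as holds on $\mathcal G$.

*Step 1: the target column.* The Cholesky recursion shows that column $j$ of $T+\sigma G$ is $(\zeta,\psi(r))$, where
$$\zeta=A\xi+\sigma g,\qquad \psi(r)=\sqrt{r^2+d}+\sigma g_0,$$
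$$A=(T')^{-T}(T_0')^T,\qquad d=D_{jj}+\|\xi\|_2^2-\|A\xi\|_2^2.$$
Here $(g,g_0)$ is column $j$ of $G$. Since $AA^T=I-(T')^{-T}D'(T')^{-1}$, both $AA^T$ and $A^TA$ are within $2/\sqrt n$ of $I$ in operator norm.

*Step 2: its density.* The vector $\zeta$ is centered Gaussian with covariance $\Omega=AA^T+\sigma^2I$. We have $\|\Omega-I\|_{\rm op}\le3/\sqrt s$ and $\|\Omega-I\|_F\le3$. Write $\zeta=\Omega^{1/2}z$. The log density ratio with respect to $\mathcal N(0,I)$, evaluated at $\zeta$, is
$$\tfrac12z^T(\Omega-I)z-\tfrac12\log\det\Omega.$$
Its mean is at most $C\|\Omega-I\|_F^2$. By (F4), it is at most $C\sqrt{\log s}$ except with probability $s^{-2}$.

Except with a further probability $C/s^2$,
$$\|\xi\|_2^2\le4s,\qquad |g_0|\le C\sqrt{\log s},\qquad |r-\sqrt m|\le C\sqrt{\log s}.$$
In this range $|d|\le9\sqrt n$, $|\psi(r)-r|\le C$ and $\psi'(r)\ge1/2$. Write $\chi_m(\cdot)$ for the density. Then
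$$\frac{\chi_{m-1}(r)}{\chi_m(r)}\le\frac{\sqrt m}r\le2.$$
The derivative $(\log\chi_m)'(t)=(m-1)/t-t$ is $O(\sqrt{\log s})$ between $r$ and $\psi(r)$. So, given $(\xi,g,g_0)$ and with $r$ restricted to this range, the density of $\psi(r)$ satisfies
$$\frac{\chi_{m-1}(r)}{\psi'(r)}\le e^{C\sqrt{\log s}}\,\chi_m(\psi(r)).$$
Thus, after removing an event of probability at most $C/s^2$, the law of the target column is at most $\kappa P_j$, where $\kappa=e^{C\sqrt{\log s}}$.

*Step 3: selection.* Bucket $j$ supplies $q$ independent draws from $P_j$. Inspect them in random order. Accept each with probability equal to the density of the restricted target law with respect to $\kappa P_j$, and keep the first one accepted. Some draw is accepted except with probability $e^{-q/(2\kappa)}\le s^{-2}$. If none is, select arbitrarily.

The accepted value has the normalized restricted law. Its index is uniform and independent of that value. Extend the history by drawing column $j$ of $T_0$ and of $G$ from their conditional law given the value.

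Each step reproduces the desired transition within total variation distance $C/s^2$. The selected columns have the accepted vectors as their coordinates in an orthonormal basis, so their Gram matrix is $(T+\sigma G)^T(T+\sigma G)$. Summing over the $s$ steps and accounting for $\mathbb P(\mathcal G^c)\le1/s$ proves the lemma. ∎

### C.2 Proof of the theorem

Since $p\ge s^2$, we can form $h=\lfloor\sqrt s/2\rfloor$ disjoint groups. Choose a group $\gamma$ uniformly, and let $S^*$ be a uniform transversal of it. It suffices to prove the bound for every arrangement of the groups, because a uniformly random arrangement makes $S^*$ uniform.

Put $\phi=f_{S^*}(X_{S^*}^TX_{S^*})$ and $F_i(t)=\mathbb P(\phi\le t\mid\gamma=i)$. Let $O_i$ be the minimum of $f_S(X_S^TX_S)$ over the transversals of group $i$ when that group is pure noise.

Fix a real $t$. Let $\alpha(S,Y,V)$ be the fraction of sign vectors with $f_S(Y+Vxx^TV)<t$. For a uniform transversal $S^\circ$ of group $i$,
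$$\mathbb P(\phi<t\mid\gamma=i)=\mathbb E\,\alpha(S^\circ,Y,V)\le\mathbb P(\alpha\ge1/s,\ \mathcal G)+2/s.$$
Lemmas C.2 and C.1 now give
$$\mathbb P(O_i<t)\ge\mathbb P(f_{S^\circ}(W^\circ)<t)-C/s\ge c_3\,\mathbb P(\phi<t\mid\gamma=i)-C/s.$$
Taking limits from above yields
$$\mathbb P(O_i\le t)\ge c_3F_i(t)-C/s.$$
This holds also at $t=-\infty$, and trivially at $t=+\infty$.

Given $\gamma$, the variables $O_i$ with $i\ne\gamma$ are independent of each other and of $\phi$. Let $F=h^{-1}\sum_iF_i$, which is the distribution function of $\phi$. Then
$$\mathbb P(O_i>\phi\text{ for all }i\ne\gamma)\le\mathbb E\prod_{i\ne\gamma}\big(1-c_3F_i(\phi)+C/s\big)\le C\,\mathbb E\,e^{-c_3hF(\phi)}.$$
The variable $F(\phi)$ stochastically dominates a uniform variable on $[0,1]$. The right side is therefore at most $C/(c_3h)\lesssim s^{-1/2}$. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Theorem 3

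*Construction.* First suppose that $k\ge20\log s$. Give the columns independent uniform labels in $[0,1)$. A *cell of level $l$* is the set of columns whose labels lie in one dyadic interval of length $2^{-l}$. Put
$$m_l=2^{1-l}s+5\log s,\qquad l_1=\lceil3\log_2s\rceil.$$
Call $S$ *admissible* if it has at most $m_l$ elements in every cell of level $l\le l_1$, and at most one element in every cell of level $l_1$.

A binomial variable with mean $\mu$ exceeds $2\mu+t$ with probability at most $e^{-t}$. There are at most $4s^3$ cells, and two given columns share a cell of level $l_1$ with probability at most $s^{-3}$. Hence $S^*$ is admissible with probability at least $1-2/s$.

Let $l_0$ be the first level with $2^{1-l_0}s\le k/4$. Then $2m_{l_0}\le k$ and $2^{l_0}\le16s/k$. We use two kinds of rectangles:

- all ordered products of two distinct cells of level $l_0$;
- all ordered products of two sibling cells of level $l$, for $l_0<l\le l_1$.

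These rectangles are disjoint and avoid the diagonal. They cover the off-diagonal part of $S\times S$ for every admissible $S$. Index them by $\alpha$, and put $m_\alpha=m_l$ for a rectangle of level $l$.

If $k<20\log s$, we instead use single off-diagonal entries as rectangles, put $m_\alpha=1$, and call every support admissible.

Let $K_S$ be empty for inadmissible $S$. For admissible $S$, add to the constraints of (3) the inequality
$$\tau\ge n\sum_\alpha\lambda_\alpha\|B_\alpha\|_*,\qquad\lambda_\alpha=C_2\sqrt{m_\alpha\log p/n}.$$
At most $s^2$ rectangles meet $S\times S$, each in at most $k/2$ rows and columns. Recall that $\|A\|_*$ is half the smallest trace of a positive semidefinite matrix with off-diagonal block $A$. This gives an $(O(s^2),k)$-lift.

*Analysis.* Let $E=(\hat\Sigma-\Sigma)(I-\beta^*)$ and $X=Z\Sigma^{1/2}$. A submatrix of $E$ with at most $m$ rows and columns has the form $A_1^T(Z^TZ/n-I)A_2$, where $A_1,A_2$ have bounded operator norm and rank at most $m$. By (F2) and a union bound, the following hold with probability at least $1-1/p$:

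- for every $m\le2s$, all such submatrices have operator norm at most $C\sqrt{m\log p/n}$;
- $\hat\Sigma_{JJ}\succeq I/2$ whenever $|J|\le2s$.

Assume these events and that $S^*$ is admissible. Put $\Delta=\hat B-\beta^*$. Each $\Delta_\alpha$ has at most $\min\{2m_\alpha,2s\}$ nonzero rows and columns. For large $C_2$, optimality gives
$$\tfrac12\|\Delta\|_F^2\le2\langle E,\Delta\rangle+\sum_\alpha\lambda_\alpha\big(\|\beta^*_\alpha\|_*-\|\hat B_\alpha\|_*\big)\le\sum_\alpha\lambda_\alpha\big(\|\Delta_\alpha\|_*+\|\beta^*_\alpha\|_*-\|\hat B_\alpha\|_*\big).$$

The last bracket vanishes when $\beta^*_\alpha=0$. Otherwise $\beta^*_\alpha$ has rank one by (2). Write $\Delta_\alpha=\Delta'+\Delta''$, where $\Delta''$ is the projection onto the orthogonal complements of the row and column spaces of $\beta^*_\alpha$. Then $\Delta'$ has rank at most two, and $\|\beta^*_\alpha+\Delta''\|_*=\|\beta^*_\alpha\|_*+\|\Delta''\|_*$. The bracket is thus at most $2\|\Delta'\|_*\le2\sqrt2\|\Delta_\alpha\|_F$. By Cauchy–Schwarz,
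$$\|\Delta\|_F^2\lesssim\frac{\log p}n\sum_{\alpha:\,\beta^*_\alpha\ne0}m_\alpha.$$
If $k\ge20\log s$, the sum is at most
$$4^{l_0}m_{l_0}+\sum_{l\le l_1}\min\{2^l,s\}\,m_l\lesssim\frac{s^2}k+s\log^2s.$$
Otherwise it is at most $s^2\le20s^2\log s/k$. Both bounds are $O(s^2\log^2s/k)$. ∎

### D.2 Proof of Theorem 4

*Formulation (a).* Put $W=X^TX$. Minimizing over $H$ shows that the program maximizes $\sum_{i\ne j\in S}W_{ij}^2$.

Fix $S\ne S^*$ and let $m=|S\setminus S^*|$. For $J\in\{S,S^*\}$, let $F_J\ge0$ be the square root of the sum of $W_{ij}^2$ over ordered pairs of distinct indices in $J$ that are not both in $S\cap S^*$. Both sums have $M=m(2s-m-1)\ge m(s-1)$ terms. We must show that $F_{S^*}>F_S$.

We have $\mathbb EW_{ij}^2=n\Sigma_{ii}\Sigma_{jj}+(n^2+n)\Sigma_{ij}^2$. With $d=(1+\theta/s)^2$ and $\mu=\theta\sqrt n/s$, this gives
$$\mathbb EF_S^2\le Mnd,\qquad\mathbb EF_{S^*}^2\ge Mn(d+\mu^2).$$
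Hence
$$(\mathbb EF_{S^*}^2)^{1/2}-(\mathbb EF_S^2)^{1/2}\gtrsim\sqrt{msn}\,\min\{\mu,\mu^2\}.$$

Each $F_J$ is a $2\sqrt n$-Lipschitz function of an $s\times s$ matrix $\Xi$ as in (F3). Taking $t=4m\log p\le n$, we obtain
$$|F_J-(\mathbb EF_J^2)^{1/2}|\le C\sqrt{nm\log p}$$
except with probability $p^{-4m}$. There are at most $p^{2m}$ sets $S$ for each $m$, so the total failure probability is at most $\sum_{m\ge1}2p^{-2m}\le1/p$.

The sample size assumption makes $\min\{\mu,\mu^2\}$ at least a large multiple of $\sqrt{\log p/s}$. The gap therefore exceeds the sum of the two deviations.

*Formulations (b) and (c).* Let $E=\hat\Sigma-\Sigma$. By (F2) and a union bound, with probability at least $1-1/p$,
$$\|E_{JJ}\|_{\rm op}\le\frac\theta{10}\quad(|J|\le2s),\qquad\|Eu\|_\infty\le\frac\theta{10\sqrt s}.$$
Write a feasible matrix as $H=PP^T$, where the rows of $P$ have norm $s^{-1/2}$ on $S$ and vanish elsewhere. After a rotation of the columns, $P^Tu=\rho e_1$ with $0\le\rho\le1$. Put $\Delta=P-ue_1^T$, so that $\|\Delta\|_F^2=2(1-\rho)$.

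Every row satisfies $|\Delta_{j1}|\le\sqrt s\,\|\Delta_j\|_2^2$. For $j\in S\cap S^*$ this follows from $\|\Delta_j\|_2^2=-2u_j\Delta_{j1}$. For every other $j$, the norm $\|\Delta_j\|_2$ is $0$ or $s^{-1/2}$. Consequently,
$$\langle\hat\Sigma,H-uu^T\rangle=-\theta(1-\rho^2)+2(\Delta e_1)^TEu+\langle\Delta,E\Delta\rangle\le\Big(-\frac12+\frac15+\frac1{10}\Big)\theta\|\Delta\|_F^2.$$
So $uu^T$ is the unique maximizer in (b). It is feasible in (c), and hence is the unique maximizer there too. All the sets $K_S$ are compact, so every other support has a strictly larger value. ∎
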